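# The Symmetric Generalized Eigenvalue Problem as a Coarse Correlated Equilibrium: One Extra Player Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The top $k$ solutions of a symmetric generalized eigenvalue problem (SGEP) form the unique Nash equilibrium of a $k$-player game, Γ-EigenGame. We ask whether players with small regret must be close to that equilibrium. They need not be. For every problem whose top $k+1$ eigenvalues are distinct and lie in $[1/2,1]$, some $k^{-k}$-correlated equilibrium never lets the last player play its eigenvector. Matrix multiplicative weights can need $k^{\Omega(k)}$ rounds. Our main result is that no choice of utilities repairs this. In every game in which $k$ players each choose a direction and receive bounded, continuous utilities computed from matrix-vector products, error can exceed regret by a factor $\exp(\Omega(k^{1/3}))$, on a problem with eigengaps $\Omega(1/k)$. One additional player, who prices overused directions, reduces the factor to $6k^3/g$ for every problem with eigengap $g$.

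## 1 Introduction

Given a symmetric matrix $A$ and a positive definite matrix $B$, the SGEP asks for the solutions of

$$Av=\lambda Bv .$$

Principal, canonical correlation and independent component analysis can all be posed this way. Gemp, Chen and McWilliams (2023) turn the top-$k$ problem into a game, Γ-EigenGame. Player $i$ chooses a direction, earns its Rayleigh quotient, and pays for overlap with its *parents*, the players $j<i$. They show that the ordered eigenvectors are the unique Nash equilibrium, observe that iterated strict dominance solves the game, and study a gradient method for it.

A game promises more than one algorithm, because each utility can be handed to any learner. The utilities here are Rayleigh quotients in the player's own vector, so online eigenvector algorithms achieve small regret on them. Small regret, however, only says that the history of play is an approximate *coarse correlated* equilibrium.

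Does small regret force the players toward the eigenvectors? If it does not, is there another game in which it does? We answer both questions, with

- the worst ratio of error to regret in Γ-EigenGame, determined up to a constant factor per player, and an exponential lower bound for a standard learner (Theorems 1 and 2);
- a superpolynomial lower bound on this ratio for **all** $k$-player games built from matrix-vector products, hierarchical or not (Theorem 3);
- a $(k+1)$-player game in which the ratio is polynomial (Theorem 4).

## 2 Correlated Play: Regret, Error, and Conditioning

Let the dimension be $d>k\ge2$ and the generalized eigenvalues be $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$. Replacing $A$ by a suitable $aA+bB$ achieves this normalization and preserves the eigenvectors. Fix $B$-orthogonal eigenvectors $v_1,\dots,v_d$. Write $g_i=\lambda_i-\lambda_{i+1}$ and $g=\min_{i\le k}g_i$. We assume $g>0$ unless stated otherwise.

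A **strategy** is a direction, that is, a unit vector $\hat v_i$ up to sign. We describe it by the coordinates

$$x_{il}=\frac{\langle \hat v_i,Bv_l\rangle}{\|\hat v_i\|_B\,\|v_l\|_B},\qquad \|z\|_B=\sqrt{\langle z,Bz\rangle}.$$

Then $x_i$ is a unit vector, $v_l$ corresponds to the coordinate vector $e_l$, and the Rayleigh quotient of $\hat v_i$ is $\hat\lambda_i=\sum_l\lambda_lx_{il}^2$. The **utilities** of Γ-EigenGame are

$$u_i(x)=\hat\lambda_i-\sum_{j<i}\hat\lambda_j\langle x_i,x_j\rangle^2. \tag{1}$$

Let $\delta_i(y)$ be the squared sine of the $B$-angle between a strategy $y$ and $v_i$, so $\delta_i(x_i)=1-x_{ii}^2$. In any game, define the error of a profile and the gain from a deviation by

$$\operatorname{err}(x)=\sum_{i=1}^k\delta_i(x_i),\qquad r_i(y;x)=u_i(y,x_{-i})-u_i(x).$$

**Definition 1 (Condition Number).** A distribution over profiles is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if $\mathbb E\,r_i(y;x)\le\epsilon$ for all $i$ and $y$. It is an *$\epsilon$-correlated equilibrium* if this remains true when $y$ may depend on $x_i$. The *condition number* $\chi\in[0,\infty]$ of the game is the least constant such that, for all $\epsilon>0$, every $\epsilon$-CCE has $\mathbb E\operatorname{err}\le\chi\epsilon$.

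A history of play is an $\epsilon$-CCE exactly when every player has average regret at most $\epsilon$. So $\chi$ converts a regret guarantee into an accuracy guarantee.

**Theorem 1 (Conditioning of Γ-EigenGame).** *Suppose $\lambda_{k+1}\ge1/2$, and put*

$$R=\frac1{g_1}\prod_{i=2}^k\frac{\lambda_i}{g_i}.$$

*Γ-EigenGame has a $(1/R)$-correlated equilibrium in which player $k$ always plays $v_{k+1}$. Moreover,*

$$k^k\le R\le\chi\le20^{k-1}R .$$

*Proof.* For $1\le j\le k$, let $x^{(j)}$ be the profile that skips $v_j$: players $i<j$ play $e_i$, and players $i\ge j$ play $e_{i+1}$. Set $P_k=1$, $P_{i-1}=P_ig_i/\lambda_i$ for $2\le i\le k$, and $P_0=0$. Note that $P_{i-1}\le P_i/2$. Draw $x^{(j)}$ with probability $P_j-P_{j-1}$.

Against these profiles, (1) is a diagonal quadratic form in $x_i$. It therefore suffices to check deviations to coordinate vectors. Playing $e_l$ earns $0$ if a parent holds $e_l$, and $\lambda_l$ otherwise.

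If player $i$ is told to play $e_i$, its parents are exact and obeying is optimal. It is told to play $e_{i+1}$ on the event $j\le i$, when its parents hold all of $e_1,\dots,e_i$ except $e_j$. On this event, the contributions to its expected utility are as follows.

- Obeying earns $\lambda_{i+1}P_i$, and playing $e_l$ with $l>i+1$ earns no more.
- Playing $e_l$ with $l<i$ earns $\lambda_l(P_l-P_{l-1})\le P_i/2\le\lambda_{i+1}P_i$.
- Playing $e_i$ earns $\lambda_i(P_i-P_{i-1})$, which equals $\lambda_{i+1}P_i$ when $i\ge2$.

Only player 1 can gain, and it gains $g_1P_1=1/R$. Every profile has error at least 1, so $\chi\ge R$. Since $\sum_{i\le k}g_i\le1/2$, the AM–GM inequality gives $\prod_{i\le k} g_i\le(2k)^{-k}$, and hence $R\ge k^k$. The upper bound is proved in Appx. A. ∎

For example, take $k=10$ and space the top eleven eigenvalues evenly from $1$ to $1/2$. Then $R=20!/10!\approx6.7\times10^{11}$.

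A standard learner suffers a comparable delay. Write $u_i=x_i^\top M_ix_i$. In round $t=0,1,\dots$, **matrix multiplicative weights** (MMW) forms the unit-trace matrix

$$X_i(t)\propto\exp\Big(\eta\sum_{s<t}\mathbb E\,M_i(s)\Big),$$

where the expectation is over the other players' draws in round $s$. Each player independently plays an eigenvector of $X_i(t)$ with probability equal to its eigenvalue. It uses coordinate vectors when $X_i(t)$ is diagonal.

**Theorem 2 (Slow Learning).** *For all large $k$ there is a problem with $B=I$, $d=k+1$, spectrum in $[1/2,1]$ and $g=k^{-9}$ with the following property. If the players of Γ-EigenGame run MMW with any common step size $\eta\in(0,1]$, then $\mathbb E\operatorname{err}\ge1/4$ in each of the first $k^{3k}$ rounds.*

The proof is in Appx. B.

## 3 Lower Bound: Local Designs and Skipped Eigenvectors

One might blame the penalty in (1), or the hierarchy. To rule out every such explanation, we let a designer choose the utilities. Some restriction is needed, since paying player $i$ the amount $1-\delta_i(x_i)$ would presuppose the answer.

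**Definition 2 (Local Design).** A *$k$-player design* assigns to each problem $(A,B)$ a game in which $k$ players choose directions and receive continuous utilities in $[0,1]$. It is *local* if the following holds. Whenever $(A,B)$ and $(A',B')$ agree on a common invariant subspace, their games have the same utilities at every profile inside that subspace.

Any utility computed from the strategies by products and linear solves with $A$ and $B$ is local, however many it uses. A player's utility may depend on all the other players, and may be any nonlinear function of the results.

**Theorem 3 (No Local $k$-Player Game Is Well Conditioned).** *Let $k\ge64$, $d\ge2k+1$ and $h=\lfloor k^{1/3}\rfloor-2$. For every local $k$-player design there is a problem with $B=I$, $\lambda_{k+1}\ge1/2$ and $g\ge1/(4k)$ on which*

$$\chi>\exp(h/6).$$

The hard problems are diagonal. Call $S\subseteq\{1,\dots,2k+1\}$ *admissible* if it contains $k+1,\dots,2k+1$. Let $B=I$, and let $A_S$ be diagonal, with entry $1-(s-1)/(4k)$ at each position $s\in S$ and zero elsewhere. These problems satisfy the spectral conditions of the theorem.

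To *play position $s$* is to play the $s$th standard basis vector. If $s_1<s_2<\cdots$ are the elements of $S$, then in the solution $V(S)=(v_1,\dots,v_k)$ player $i$ plays position $s_i$.

For $2\le i\le k$, define the **margin** $\ell(S,s_i)$ as the utility that player $i$ loses at $V(S)$ by moving from $s_i$ to its predecessor's position $s_{i-1}$. Margins are at most 1. The following two statements are proved in Appx. C.

**Lemma 1 (Strictness).** *Consider a $k$-player game with continuous utilities and $\chi<\infty$. At $v=(v_1,\dots,v_k)$, every deviation $y$ satisfies*

$$u_i(v)-u_i(y,v_{-i})\ge\delta_i(y)/\chi .$$

**Proposition 1 (Hidden Skips).** *Suppose all margins of a local design are at least $\exp(-h/6)$. Then for some admissible $S$ there is a distribution $\nu$ over profiles of positions in $S$, each with error at least 1, such that in the game for $A_S$,*

$$\mathbb E_\nu\,r_i(v_i;x)\le\exp(-h/5)\qquad\text{for all }i.$$

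The idea behind the proposition is the balance used in Theorem 1. Suppose player $i$ moves from $v_{i+1}$ to $v_i$. It gains some amount $G$ if $v_i$ was skipped. It loses some amount $L$ if an earlier eigenvector was skipped, because its predecessor then holds $v_i$. The designer would like $G\gg L$.

By locality, $L$ is a margin of a second problem, and $G$ is at most a margin of a third. We choose $S$ at random so that these two margins have nearly the same law. The designer then cannot make one systematically larger than the other.

*Proof of Theorem 3.* Suppose $\chi\le\exp(h/6)$ on every $A_S$. By Lemma 1 all margins are at least $\exp(-h/6)$, so Proposition 1 supplies $S$ and $\nu$. Let $\nu_q$ draw from $\nu$ with probability $q$ and play $v=V(S)$ otherwise. Its expected error is at least $q$.

Let $y_q$ be a best deviation of player $i$ against $\nu_q$. By Lemma 1, $v_i$ is the unique best response to $v_{-i}$. Compactness and continuity therefore give $y_q\to v_i$ as $q\to0$. Since $r_i(y_q;v)\le0$,

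$$\mathbb E_{\nu_q}r_i(y_q;x)\le q\,\mathbb E_\nu r_i(y_q;x)\le q\big(\exp(-h/5)+o(1)\big).$$

Thus $\chi\ge\exp(h/5)$, a contradiction. ∎

With a quantitative form of continuity, the limit $q\to0$ is unnecessary. Call a design *$K$-regular* if, on every $A_S$,

$$u_i(v)-u_i(y,v_{-i})\ge\delta_i(y)/K,\qquad u_i(y,x_{-i})-u_i(v_i,x_{-i})\le K\delta_i(y)$$

for all $i$ and $y$, whenever the other players in $x$ play positions in $S$. For instance, Γ-EigenGame rescaled to $[0,1]$ is $4k^2$-regular, since its utilities are then diagonal quadratic forms in $y$.

**Corollary 1.** *A local $K$-regular design with $K\le\exp(h/6)$ has, on some $A_S$, an $\exp(-h/5)$-CCE with $\mathbb E\operatorname{err}\ge1/(1+K^2)$.*

*Proof.* Margins are at least $1/K$, so Proposition 1 applies. Take $q=1/(1+K^2)$. Then

$$\mathbb E_{\nu_q}r_i(y;x)\le q\exp(-h/5)+\big(qK-(1-q)/K\big)\delta_i(y),$$

and the second term is zero. ∎

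So when $K$ is polynomial in $k$, even a bound $\mathbb E\operatorname{err}\le\operatorname{poly}(k)\,\epsilon^{c}$ with fixed $c>0$ is impossible.

## 4 Refereed Game: Prices and No-Regret Updates

We now delete all penalties between the $k$ players and add a player 0, the *referee*. The referee either chooses a direction $x_0$ or passes, which we write as $x_0=0$.

**Definition 3 (Refereed Game).** With $w_i=(k+1-i)/k$, the utilities are

$$u_i=w_i\hat\lambda_i-k\langle x_i,x_0\rangle^2\quad(1\le i\le k),\qquad u_0=k\Big(\sum_{i=1}^k\langle x_i,x_0\rangle^2-\|x_0\|^2\Big).$$

The referee profits from a direction that carries more than one player's worth of overlap. The weights determine who is willing to pay the most for the best directions. Like (1), these utilities use only the quantities $\langle\hat v_i,A\hat v_i\rangle$ and $\langle\hat v_i,B\hat v_j\rangle$.

**Theorem 4 (One Extra Player Suffices).** *Suppose $\mathbb E\,r_i(y;x)\le\epsilon_i$ for all $y$ and all $0\le i\le k$. Then, with no assumption on the eigengaps,*

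$$\mathbb E\sum_{i=1}^k\sum_{l=1}^d|\lambda_i-\lambda_l|\,x_{il}^2\le2k\sum_{i=0}^k\epsilon_i. \tag{2}$$

*In particular, both $\sum_{i\le k}\mathbb E|\hat\lambda_i-\lambda_i|$ and $g\,\mathbb E\operatorname{err}$ obey this bound. After each utility is rescaled to $[0,1]$, we have $\chi\le6k^3/g$.*

*Proof.* Put $c_n=w_n-\frac1{2k}$ for $n\le k$, and $c_n=0$ for $n>k$. Define prices $\pi_l=\sum_{n=l}^kc_ng_n\in[0,1]$, which vanish for $l>k$. Let

$$\Delta_{il}=(w_i\lambda_i-\pi_i)-(w_i\lambda_l-\pi_l).$$

This equals $\sum_{n=i}^{l-1}(w_i-c_n)g_n$ when $l>i$, and $\sum_{n=l}^{i-1}(c_n-w_i)g_n$ when $l<i$. Every coefficient in these sums is at least $1/(2k)$. Hence $\Delta_{il}\ge|\lambda_i-\lambda_l|/(2k)$.

Fix a profile $x$. Its total utility is $\sum_{i\ge1} w_i\hat\lambda_i-k\|x_0\|^2$. Consider the following unilateral deviations.

- Player $i\ge1$ plays $e_i$. Summed over $i$, these deviations earn at least $\sum_{i\ge1} w_i\lambda_i-k\|x_0\|^2$.
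- The referee plays $e_l$ with probability $\pi_l/k$ for each $l\le k$, and otherwise passes. This earns $\sum_l\pi_l(\sum_{i\ge1} x_{il}^2-1)$.

The sum of the $k+1$ gains is therefore at least

$$\sum_{i=1}^k\Big[w_i\lambda_i-\pi_i-\sum_l(w_i\lambda_l-\pi_l)x_{il}^2\Big]=\sum_{i=1}^k\sum_l\Delta_{il}x_{il}^2 .$$

Taking expectations proves (2). The utilities $u_1,\dots,u_k$ lie in an interval of length $k+1$, and $u_0$ lies in one of length $k^2$. An $\epsilon$-CCE of the rescaled game thus has $\sum_i\epsilon_i\le3k^2\epsilon$, which gives the bound on $\chi$. ∎

Any no-regret learners can now be used. For example, take any $T$ symmetric $n\times n$ gain matrices of operator norm at most 1. MMW with $\eta=\sqrt{2\log n/T}$ has total regret at most $\sqrt{2T\log n}$ on them (see Carmon et al., 2019, §1).

**Corollary 2 (Fast Learning).** *If all players of the refereed game run MMW on normalized gains with this step size, the expected error averaged over $T$ rounds is at most*

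$$\frac{4k^3}{g}\sqrt{\frac{2\log(d+1)}{T}} .$$

*Proof.* Represent passing by an extra coordinate with zero gain. The referee's matrices are then block diagonal, so it always draws a direction or a pass. Gain matrices have norm at most $k$ for players $1,\dots,k$ and at most $k^2$ for the referee. The average of the $T$ distributions of play therefore has $\sum_i\epsilon_i\le2k^2\sqrt{2\log(d+1)/T}$. Apply Theorem 4. ∎

On the problem of Theorem 2, the same learner thus goes from $k^{3k}$ rounds to polynomially many.

**Cost and Communication.** Each player interacts only with the referee, so the game has $k$ links where Γ-EigenGame has $k(k-1)/2$. Corollary 2 counts rounds. MMW stores a $d\times d$ matrix and works in $B$-orthonormal coordinates, so the corollary does not give a streaming solver with $O(dk)$ memory.

## 5 Related Work

Gemp et al. (2021, 2022) introduced EigenGame for PCA. Gemp et al. (2023) and Chapman et al. (2022) extended it to the SGEP, and Liao et al. (2025) analyze parallel deflation using the utilities (1) with $B=I$. These works concern Nash equilibria and particular update rules. We know of no earlier study of approximate correlated equilibria in these games. For inexact sequential deflation, Liao et al. (2024) prove upper bounds containing the product $\prod_j(3+2\lambda_j/g_j)$. Theorem 1 shows that a product of this kind is unavoidable for correlated play. It makes no such claim for deflation.

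The closest work is that of Wu, Xu and Yao (2022). They construct a two-player dominance-solvable game in which very accurate correlated equilibria miss the solution and dual averaging takes exponential time. Theorems 1 and 2 find the same cascade in Γ-EigenGame, and the idea goes back to the contagion arguments of Rubinstein (1989) and Kajii and Morris (1997). Anagnostides et al. (2026) construct potential games that are hard for follow-the-regularized-leader. These lower bounds exhibit particular bad games, and Wu et al. respond by changing the learner. Theorem 3 fixes the computational task and applies to every local game for it.

Lemma 1 uses the duality and product-distribution argument of Hart and Schmeidler (1989) and Nau and McCardle (1990). It is a quantitative relative of the characterization of games with a unique pure CCE by Sandomirskiy and Wincelberg (2026).

The refereed game combines known ingredients: ordered weights (Brockett, 1991), assignment prices (Shapley and Shubik, 1971), and the summation of regrets in zero-sum network games (Cai et al., 2016). Adversarial units that enforce spectral constraints also appear in the neural networks of Pehlevan and Chklovskii (2015). MMW is due to Tsuda et al. (2005), and its use for online eigenvectors to Warmuth and Kuzmin (2008).

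## 6 Conclusion

The ordered generalized eigenvectors are the unique Nash equilibrium of a $k$-player game, but no local game among $k$ directions makes them a well-conditioned coarse correlated equilibrium. A referee who chooses one more direction does.

We do not know whether the exponent $1/3$ in Theorem 3 is optimal. That theorem also leaves open whether $k$ players suffice under swap regret, or when only the top eigenspace is wanted. It does not cover larger strategy spaces, such as the unnormalized vectors of Chapman et al. (2022).

## Appendix A: Error Propagation Under Correlation

**Theorem 1 (Upper Bound).** *If $\lambda_{k+1}\ge1/2$, then Γ-EigenGame has $\chi\le20^{k-1}R$.*

*Proof.* Write $\delta_j=\delta_j(x_j)$ and $D_i=\sum_{j\le i}\delta_j$. Choose signs so that $x_{jj}\ge0$. Then $\|x_j-e_j\|^2\le2\delta_j$ and $\hat\lambda_j\ge\lambda_j-\delta_j$. Apply $(a+b)^2\ge\frac34a^2-3b^2$ with $a=x_{ij}$ and $b=\langle x_i,x_j-e_j\rangle$ to get

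$$\hat\lambda_j\langle x_i,x_j\rangle^2\ge\lambda_j\langle x_i,x_j\rangle^2-\delta_j\ge\tfrac34\lambda_jx_{ij}^2-7\delta_j .$$

Since $\lambda_j/4\le\lambda_{i+1}$, substituting in (1) gives $u_i(x)\le\lambda_i-g_i\delta_i+7D_{i-1}$. On the other hand,

$$u_i(e_i,x_{-i})=\lambda_i-\sum_{j<i}\hat\lambda_jx_{ji}^2\ge\lambda_i-D_{i-1}.$$

Thus $r_i(e_i;x)\ge g_i\delta_i-8D_{i-1}$. In an $\epsilon$-CCE, this yields $\mathbb ED_i\le(\epsilon+9\,\mathbb ED_{i-1})/g_i$. By induction from $D_0=0$,

$$\mathbb ED_k\le\frac{10^{k-1}\epsilon}{\prod_{i\le k}g_i}\le20^{k-1}R\,\epsilon .\qquad∎$$

## Appendix B: Slow Learning

*Proof of Theorem 2.*

*Approach.* Suppose the parents of player $i$ spend $n$ rounds on $e_i$. Player $i$ then avoids $e_i$ for about $n/g_i$ rounds. We show that it spends almost all of them on $e_{i+1}$, so the delay passes to the next player.

**Setup.** Let $\gamma=k^{-4}$. Take $A$ diagonal with $\lambda_1=1$, $g_1=k^{-9}$ and $g_2=\dots=g_k=\gamma$. All eigenvalues are at least $1-k^{-3}$. Every $X_i(t)$ is diagonal, and player $i$ plays $e_l$ with probability

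$$p_{il}(t)\propto\exp(\eta U_{il}(t)),\qquad U_{il}(t)=\lambda_l\Big(t-\sum_{s<t}\sum_{j<i}p_{jl}(s)\Big).$$

We repeatedly use $p_{il}\le\exp(\eta(U_{il}-U_{il'}))$, and $\sum_{s\ge0}\exp(-as)\le2/a$ for $0<a\le1$.

*Mass* means probability summed over rounds. The *mistakes* of player $j$ are its mass off $e_j$. Over all time, let $n_i$ be the mass that the parents of $i$ put on $e_i$, and let $o_i$ be the total of their other mistakes.

We construct times $\tau_1,\dots,\tau_k$ and prove the following for $2\le i\le k$.

1. $k^8/\eta\le n_i<\infty$ and $o_i\le3ik^{-3}n_i$.
2. Each parent of $i$ makes mistakes of mass at most $1/(k\eta)$ in rounds $t\ge kn_i$.
3. The parents of $i$ put mass at least $n_i/10$ on $e_i$ in rounds $t\le\tau_{i-1}$.

**Base case.** Let $\tau_1=k^9/\eta$. Comparing each coordinate with $e_1$ gives $o_2\le2k^5/\eta$ and $n_2\le2k^9/\eta$.

For $t\le\tau_1$ we have $p_{11}\le3p_{12}$. Hence $p_{11}\le3/4$ in these rounds, and the mass on $e_2$ in them is at least $(\tau_1-o_2)/4\ge k^9/(5\eta)$. This gives properties 1 and 3.

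Finally, $1-p_{11}(t)\le k\exp(-\eta g_1t)$. The mistakes in rounds $t\ge kn_2$ therefore total at most $2k^{10}\exp(-k/5)/\eta$. This gives property 2 for large $k$.

**Inductive step.** Assume the three properties for some $2\le i\le k$, and write $n=n_i$ and $o=o_i$. Let $m\le o$ be the parents' total mass on $e_{i+1}$. Put

$$\tau_i=\frac{\lambda_in-\lambda_{i+1}m}{\gamma},\qquad t_0=kn+\frac o\gamma .$$

By property 1, $t_0\le\tau_i\le n/\gamma$. By property 2,

$$\big|U_{ii}(t)-U_{i,i+1}(t)-\gamma(t-\tau_i)\big|\le1/\eta\qquad(t\ge kn). \tag{3}$$

At all times we have $U_{i,i+1}\ge\lambda_{i+1}t-o$. We also have $U_{il}\le(\lambda_{i+1}-\gamma)t$ for $l>i+1$, and $U_{il}\le n+o$ for $l<i$. Consequently,

$$U_{il}(t)-U_{i,i+1}(t)\le-\gamma(t-t_0)\qquad(t\ge t_0,\ l\notin\{i,i+1\}). \tag{4}$$

By (3) and (4), each of the following masses of player $i$ is at most $2k/(\eta\gamma)\le n/4$:

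- its mass off $\{e_i,e_{i+1}\}$ in rounds $t\ge t_0$;
- its mass on $e_i$ in rounds $kn\le t\le\tau_i$;
- its mass on $e_{i+1}$ in rounds $t\ge\tau_i$.

Its mass on $e_{i+1}$ up to time $\tau_i$ is therefore at least

$$\tau_i-t_0-n\ge\frac{(1-3k^{-3})n-2o}{\gamma}\ge(1-7k^{-2})\frac n\gamma .$$

The same bounds give

$$n_{i+1}\le o+\tau_i+1+\frac n4\le\frac{2n}\gamma,\qquad o_{i+1}\le t_0+3n\le(3i+2)k^{-3}\,\frac n\gamma .$$

Properties 1 and 3 for $i+1$ follow, since $3i+2\le3(i+1)(1-7k^{-2})$ for large $k$.

For property 2, note that $kn_{i+1}\ge\tau_i+n/\gamma$. By (3) and (4), the mistakes of player $i$ from that time on total at most

$$\frac{2(k+3)\exp(-\eta n)}{\eta\gamma}\le\frac1{k\eta}.$$

Earlier players inherit the property because $n_{i+1}\ge n$.

**Conclusion.** Let $t\le\tau_k$, and take the least $i$ with $t\le\tau_i$. We claim that $p_{ii}(t)\le3/4$. This was shown for $i=1$, so let $i\ge2$.

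If $t\le kn_i$, property 3 gives

$$U_{ii}-U_{i,i+1}\le\gamma kn_i+o_i-\lambda_in_i/10<0 .$$

If $t\ge kn_i$, then (3) gives $U_{ii}-U_{i,i+1}\le1/\eta$. In both cases $p_{ii}\le3p_{i,i+1}$, which proves the claim.

Hence $\mathbb E\operatorname{err}\ge1/4$ in every round up to $\tau_k$, and

$$\tau_k\ge\frac{n_k}{2\gamma}\ge k^8(k^4/2)^{k-1}\ge k^{3k}.\qquad∎$$

## Appendix C: Local Designs Are Ill Conditioned

### C.1 Strictness

*Proof of Lemma 1.* Let $\mathcal W$ be the set of tuples $(W_1,\dots,W_k)$ of nonnegative measures on the strategy space, with total mass at most $\chi$. Definition 1 implies that every distribution $\nu$ satisfies

$$\max_{W\in\mathcal W}\ \mathbb E_\nu\Big[\sum_i\int r_i(y;x)\,dW_i(y)-\operatorname{err}(x)\Big]\ge0 .$$

Both $\nu$ and $W$ range over convex, weak-* compact sets. The expression is affine and continuous in each. Under these conditions the minimum over $\nu$ and the maximum over $W$ may be exchanged (Sion, 1958). Hence a single $W$ satisfies

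$$\sum_i\int r_i(y;x)\,dW_i(y)\ge\operatorname{err}(x)\qquad\text{for all }x. \tag{5}$$

Draw the $x_i$ independently from the normalized $W_i$, taking $x_i=v_i$ when $W_i=0$. Each term on the left of (5) then has expectation zero. So $\operatorname{err}(x)=0$ almost surely, and each $W_i$ is concentrated at $v_i$, with some mass $a_i\le\chi$.

Now evaluate (5) at $x=(y,v_{-i})$. The terms of the other players vanish, leaving

$$a_i\,\big[u_i(v)-u_i(y,v_{-i})\big]\ge\delta_i(y).\qquad∎$$

### C.2 Hidden skips

*Proof of Proposition 1.*

*Approach.* We build a random set $S$ with several marked pairs of adjacent positions. Deleting either member of a pair barely changes the law of the construction. We then mix the profiles that skip the first member of a pair, using weights that satisfy a Fibonacci-type recurrence.

**1. The random problem.** Let $m=h+2$. Since $mh(h+2)\le k$, we can place $mh$ disjoint *slots* inside $\{1,\dots,k\}$, each consisting of $h+2$ consecutive positions. Index them in lexicographic order by $(n,t)$, with $1\le n\le m$ and $1\le t\le h$.

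Choose $z_n\in\{1,\dots,h\}$ and $b_{nt}\in\{3,\dots,h+2\}$ independently and uniformly, and write $\omega=(z,b)$. The admissible set $S=S(\omega)$ consists of $k+1,\dots,2k+1$ together with the following positions of each slot $(n,t)$:

- if $t\ge z_n$, its first $b_{nt}$ positions;
- if $t<z_n$, its first $b_{nt}$ positions except the $(b_{nt}-1)$th.

This rule also makes sense when some $z_n$ equals $h+1$ or some $b_{n,z_n}$ equals 2.

Let $\alpha_n<\beta_n$ be the last two occupied positions of slot $(n,z_n)$. Let $i_n$ be the rank of $\alpha_n$ in $S$, so that $2\le i_1<\dots<i_m\le k$. The construction has two properties:

- deleting $\alpha_n$ from $S$ is the same as increasing $z_n$ by one;
- deleting $\beta_n$ from $S$ is the same as decreasing $b_{n,z_n}$ by one.

**2. Gains and losses.** Let $x^j=V(S\setminus\alpha_j)$. As a profile for $A_S$, it has error at least 1. Define

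$$G_n=\ell(S\setminus\beta_n,\alpha_n),\qquad L_{jn}=\ell(S\setminus\alpha_j,\beta_n)\quad(j<n).$$

If $S'\subseteq S$, then $A_{S'}$ and $A_S$ agree on the span of the positions in $S'$. By locality, all margins of $S'$ can be evaluated in the game for $A_S$. In that game we compute $r_i(v_i;x^j)$ in three cases.

- If $i<i_j$, the player already plays $v_i$, so the gain is zero.
- If $i>i_j$, the player is at $s_{i+1}$ and its predecessor is at $s_i$. The gain is $-\ell(S\setminus\alpha_j,s_{i+1})<0$. For $i=i_n$ with $n>j$, this equals $-L_{jn}$.
- If $i=i_j$, the move turns $V(S\setminus\alpha_j)$ into $V(S\setminus\beta_j)$. These two profiles differ only in player $i$, so moving that player to $s_{i-1}$ gives the same profile from either one. The gain is therefore $\ell(S\setminus\beta_j,\alpha_j)-\ell(S\setminus\alpha_j,\beta_j)\le G_j$.

Set $p_1=p_2=1$, and for $3\le n\le m$ set

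$$p_n=\frac{p_{n-1}L_{n-1,n}+p_{n-2}L_{n-2,n}}{G_n}. \tag{6}$$

Then $\sum_jp_j\,r_i(v_i;x^j)$ is at most 1 for $i\in\{i_1,i_2\}$, and at most 0 for every other player. Let $\nu$ give $x^j$ probability proportional to $p_j$. It satisfies

$$\mathbb E_\nu r_i(v_i;x)\le1/p_m\qquad\text{for all }i.$$

It remains to find $\omega$ with $p_m\ge\exp(h/5)$.

**3. Comparing margins.** Let

$$F_n(\omega)=\log\ell\big(S(\omega),\beta_n(\omega)\big)\in[-h/6,\,0].$$

By the two properties in Step 1,

$$\log G_n=F_n(\omega'),\qquad\log L_{jn}=F_n(\omega''),$$

where $\omega'$ decreases $b_{n,z_n}$ by one and $\omega''$ increases $z_j$ by one. Here we used $\beta_n(\omega')=\alpha_n(\omega)$ and, since $j\ne n$, $\beta_n(\omega'')=\beta_n(\omega)$.

Each change shifts one variable that is uniform on $h$ consecutive integers; for $\omega'$, condition on $z$ first. The laws of $\omega'$ and $\omega''$ are thus each within total variation distance $1/h$ of the law of $\omega$. Since $F_n$ takes values in an interval of length $h/6$, both $\mathbb E\log G_n$ and $\mathbb E\log L_{jn}$ lie within $1/6$ of $\mathbb EF_n(\omega)$. Therefore

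$$\mathbb E\log(L_{jn}/G_n)\ge-1/3. \tag{7}$$

**4. Growth.** Let $\phi_n=\mathbb E\log p_n$ and $c=\log2-1/3>0.35$. Apply the AM–GM inequality to the numerator of (6), take logarithms, and use (7). This gives

$$\phi_n\ge\tfrac12(\phi_{n-1}+\phi_{n-2})+c,\qquad\phi_1=\phi_2=0 .$$

By induction, $\phi_n\ge\frac23c\,(n-2)$. Hence $\phi_m\ge\frac23ch\ge h/5$, and some $\omega$ has $p_m\ge\exp(h/5)$. ∎
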